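# The Price of Nonlinear Belief Aggregation in Lending with Per-Loan Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender asks $n$ recommenders how likely each of $m$ borrowers is to repay, aggregates the reports, and observes repayment only on the loans it makes. With a linear aggregator, the VCG scoring mechanism of York, Dahleh and Parkes selects the best loans. We ask how much profit is lost with other aggregators. We study deterministic truthful mechanisms that score each loan separately and are *decisive*: at almost every belief profile, a lie that changes who is funded is costly.

For a monotone aggregator with a Lipschitz profit margin, the best fraction of optimal profit that can be guaranteed under every downward-closed constraint is exactly $\rho$. This is the worst ratio of the margin's separately convex envelope to the margin. For smooth aggregators with positive derivatives and a cash budget with unequal loans, the fraction is $\Theta(\sqrt\rho)$. For log-odds pooling on $[\varepsilon,1-\varepsilon]$, both are exponentially small in $n$. However, if recommenders regard defaults as independent and $n\ge1/\varepsilon$, contracts on the joint repayment of groups of borrowers recover the full optimum for this pool.

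## 1 Introduction

People often know more about their neighbors' creditworthiness than a lender does. York, Dahleh and Parkes [2021] showed how to buy this knowledge without making random loans. Their truncated Winkler mechanism accepts any monotone belief aggregator but needs unlimited funds. Their VCG scoring mechanism handles a limit on the number of loans but needs a linear aggregator.

A lender may need both features. It may prefer to average log-odds rather than probabilities [Satopää et al., 2014]. Its borrowers also ask for different amounts, so one large loan competes with many small ones. What fraction of its optimal profit can such a lender secure?

The first three results concern deterministic, ex post incentive compatible, decisive mechanisms with per-loan payments. Guarantees are worst-case over beliefs, and profit is measured by the lender's own aggregate belief.

1. For a monotone aggregator with a Lipschitz margin, the best guarantee over all downward-closed constraints is exactly the *convexity ratio* $\rho$ (Theorem 1). For the geometric mean with profit threshold $1/2$, it is $n/(2^n-1)$.
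2. Over all budget constraints, the best guarantee is at most $\sqrt\rho$. For smooth aggregators with positive derivatives it is at least $\sqrt\rho/7$ (Theorem 2).
3. Quasi-arithmetic pools with a $C^2$ generator of positive derivative fall into two classes. If the generator is convex, $\rho$ is bounded below independently of $n$. Otherwise $\rho=e^{-\Theta(n)}$, and the best budget guarantee with $m$ borrowers is $\Theta(m^{-1/2})$ once $n\ge C\ln^2m$ (Theorem 3).
4. Suppose recommenders regard defaults as independent, and beliefs are bounded away from zero. Then a *joint-liability mechanism* attains the optimum under every constraint, for each $C^1$ aggregator that has positive derivatives and is convex in the logarithm of each report (Theorem 4).

The loss arises as follows. When a group of borrowers is rejected, a recommender's payoff cannot depend on her beliefs about that group. This forces the rejection region to be convex in those beliefs, up to null sets. The same holds for every recommender, so the distortions compound as recommenders are added.

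Section 2 gives the model. Section 3 treats general constraints and Section 4 treats budgets. Section 5 evaluates particular aggregators, Section 6 introduces joint liability, and Section 7 concludes.

### 1.1 Related Work

Elicitation for deterministic decisions was studied by Othman and Sandholm [2010] and Chen and Kash [2011]. Chen et al. [2014] relate the elicitation of one expert's recommendation to convexity of the decision maker's preferences. Oesterheld and Conitzer [2020] characterize decision scoring rules for an expected-utility maximizer, and Frongillo and Kash [2012] give a general convex framework. Our Lemma 2 adapts the single-expert convexity argument of this literature. These works, like York et al. [2021], concern exact implementation. We know of no earlier approximation bounds for the problem studied here.

Several of our tools are classical:

- Scoring by supporting hyperplanes is as in Savage [1971], and convexifying by an exponential is as in Avriel [1972].
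- Separate convexity and its description by repeated splitting appear in Aumann and Hart [1986] and Matoušek and Plecháč [1998].
- Comparing a greedy knapsack solution with one large item is standard; see Mu'alem and Nisan [2008] for a truthful version.
- The proof of Theorem 3 uses a balancing game in the style of Spencer [1977].

Neyman and Roughgarden [2021] connect quasi-arithmetic pools to scoring rules. Tying rewards across tasks is known to help in inducing *effort* [Laux, 2001; Hartline et al., 2022; Saig et al., 2026]. In Section 6 it instead enlarges the set of implementable decision rules.

## 2 Preliminaries

There are $n$ recommenders and a set $M$ of $m$ borrowers. Recommender $i$ believes that borrower $q$ repays with probability $p_{iq}\in I=[\ell,u]\subseteq[0,1]$, where $\ell<u$. As in York et al., she is risk neutral and does not revise this belief in light of other reports. A *profile* $p$ is an $n\times m$ matrix with rows $p_i$ and columns $p^q$. The outcome $o_q\in\{0,1\}$ is observed only if $q$ is funded.

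The lender has a continuous, nondecreasing aggregator $B:I^n\to[0,1]$ and a threshold $c$ with $B(\ell,\dots,\ell)<c<B(u,\dots,u)$. The *margin* is
$$\pi(z)=\max\{B(z)-c,\,0\}.$$
We assume throughout that $\pi$ is Lipschitz. We call $B$ *regular* if it is $C^2$ with positive partial derivatives on a neighborhood in $I^n$ of $\{B\ge c\}$.

An *instance* consists of loan sizes $a_q>0$ and a nonempty downward-closed family $\mathcal F$ of feasible sets of borrowers. In a *budget instance*, $S$ is feasible when $\sum_{q\in S}a_q\le K$. York et al. treat budgets with $a_q=1$. Profit and optimal profit are
$$\Pi(S,p)=\sum_{q\in S}a_q\,(B(p^q)-c),\qquad \mathrm{OPT}(p)=\max_{S\in\mathcal F}\sum_{q\in S}a_q\pi(p^q).$$

**Definition 1 (Per-loan mechanism).** Given reports $\hat p$, a *per-loan mechanism* funds a set $x(\hat p)\in\mathcal F$. It charges recommender $i$ an immediate payment $t_i(\hat p)$ and pays her $s_{iq}(\hat p,o_q)$ for each funded $q$.

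Her expected utility $U_i(p_i,\hat p_i,\hat p_{-i})$ is therefore affine in $p_i$ and depends only on its funded coordinates. We use the following properties.

- *Ex post incentive compatibility* (EPIC): $U_i(p_i,p_i,p_{-i})\ge U_i(p_i,\hat p_i,p_{-i})$ for all $i$, $p$ and $\hat p_i$.
- *Decisiveness*: for Lebesgue-almost every $p$, this inequality is strict for all $i$ and $\hat p_i$ with $x(\hat p_i,p_{-i})\ne x(p)$.
- *Guarantee* $\alpha\in[0,1]$: $\Pi(x(p),p)\ge\alpha\,\mathrm{OPT}(p)$ for all $p$.

Some strictness is needed, since paying nothing is EPIC. The VCG scoring mechanism is decisive because its optimum is almost everywhere unique.

York et al. use a different notion, strict interim incentive compatibility, which averages over the reports of others. It allows a recommender to be indifferent at profiles where she is pivotal. Our impossibility results require decisiveness and do not cover mechanisms that are only strict in the interim sense.

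The *value* of an instance is the supremum of the guarantees of EPIC, decisive, per-loan mechanisms. We write $\alpha_{\rm all}$ for the infimum of the value over all instances and $\alpha_{\rm bud}$ for the infimum over budget instances. Restricting the latter to at most $m$ borrowers gives $\alpha_{\rm bud}(m)$.

**Definition 2 (Convexity ratio).** A function on $I^n$ is *separately convex* if it is convex in each coordinate. Let $\check\pi$ be the pointwise supremum of the separately convex functions below $\pi$. It is itself separately convex. The *convexity ratio* is
$$\rho=\inf_{z:\ \pi(z)>0}\frac{\check\pi(z)}{\pi(z)}\in[0,1].$$

## 3 General Constraints: The Plan Scoring Mechanism

### 3.1 The Mechanism

Call a set $S$ *live* at $p$ if $\pi(p^q)>0$ for every $q\in S$. A *plan* is a pair $(S,G)$ with $S\in\mathcal F$ such that:

- $G\ge0$ is a Lipschitz function of the profile that depends only on the columns in $S$;
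- for each $i$ and $p_{-i}$, $G$ is convex in $p_i$, and is strictly convex in $(p_{iq})_{q\in S}$ on the region where $S$ is live.

A *menu* is a finite family of plans such that, at every profile, some live plan attains the largest value of $G$.

**Definition 3 (Plan scoring mechanism).** Fix a menu.

- Allocation: choose a live plan $(S,G)$ maximizing $G(\hat p)$, breaking ties in a fixed order, and fund $S$.
- Payment: let $d_i$ be a subgradient of $G$ in the variables $(p_{iq})_{q\in S}$ at $\hat p$, with norm at most the Lipschitz constant.
  - Immediate payment: $t_i=-G(\hat p)$.
  - Outcome-contingent payment: $s_{iq}=d_{iq}(o_q-\hat p_{iq})$.

**Lemma 1.** *The plan scoring mechanism is EPIC and decisive. Any report that misstates the belief about a borrower who is then funded is strictly worse than the truth.*

*Proof.* Suppose the report $\hat p_i$ against $p_{-i}$ selects $(S,G)$. The utility is a supporting affine function of $G(\cdot,p_{-i})$ at $\hat p_i$, evaluated at $p_i$. It is at most $G(p)$, hence at most the largest plan value at $p$. Truthful reporting attains that value, which proves EPIC.

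Suppose the report loses nothing. Then $(S,G)$ is maximal at $p$, and $G$ is affine on the segment from $\hat p_i$ to $p_i$. The set $S$ is live on an initial part of this segment. Strict convexity gives $\hat p_{iq}=p_{iq}$ for all $q\in S$, which proves the last claim. It also shows that $S$ is live at $p$.

It remains to show that live plans $(S,G)$ and $(S',G')$ with $S\ne S'$ tie only on a null set. Say $q\in S\setminus S'$, and vary only $p_{1q}$. Then $G'$ is constant, and $G$ is strictly convex where $S$ is live. There are at most two ties on each such line, and Fubini's theorem applies. ∎

Payments are bounded. Adding a constant and rescaling therefore makes every realized utility nonnegative and the total outlay arbitrarily small.

Lemma 1 also gives interim strictness under conditions like those of York et al. Suppose single loans are feasible, the guarantee is positive, and the prior has full support. Suppose also that any $n-1$ recommenders can force $B>c$ and can force $B<c$. Then for each $q$ there is positive probability that the others make $q$ the only profitable borrower, whatever $i$ reports. In that event $q$ is funded and a lie about $q$ is costly.

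### 3.2 Limits of Per-Loan Scoring

Fix an EPIC, decisive, per-loan mechanism. An interior profile *excludes* $A\subseteq M$ if, at almost every profile in some neighborhood of it, no member of $A$ is funded.

**Lemma 2.** *Suppose $p'$ and $p''$ exclude $A$ and differ only in one recommender's beliefs about members of $A$. Then their midpoint $p$ excludes $A$.*

*Proof.* Translate all three profiles by the same small matrix. For almost every translation, no member of $A$ is funded at $p'$ or $p''$, and the decisiveness condition holds at $p'$. Fix such a translation.

Let $i$ be the recommender in question, and let $V$ be her truthful utility against the common $p_{-i}$. The payments at $p'$ and $p''$ do not depend on outcomes in $A$. Type $p_i$ can thus obtain either $V(p_i')$ or $V(p_i'')$, so $V(p_i)$ is at least both. Put $f=U_i(\cdot,p_i,p_{-i})$. Since $f$ is affine, EPIC gives
$$V(p_i)=\frac{f(p_i')+f(p_i'')}2\le\frac{V(p_i')+V(p_i'')}2\le V(p_i).$$
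Hence $f(p_i')=V(p_i')$, so type $p_i'$ loses nothing by reporting $p_i$. Decisiveness gives $x(p)=x(p')$. ∎

A *block* is an $n\times k$ matrix $Z$ with entries in $(\ell,u)$. Write $\pi(Z)$ for the sum of the margins of its columns. To *split* a block is to write it as the midpoint of two blocks that differ in at most one row. We call $Z$ *$r$-fragile* if $\pi(Z)>0$ and some finite tree of splits rooted at $Z$ has $\pi(Y)\le r\pi(Z)$ at **every** leaf $Y$.

**Lemma 3.** *If there is an $r$-fragile block with $k$ columns and $0<r<1$, then $\alpha_{\rm all}\le r$ and $\alpha_{\rm bud}(k+1)\le\sqrt r$.*

*Proof.* Let $Z$ be the block.

*General constraints.* Take two villages $A$ and $A'$, each with $k$ borrowers of size 1. A set is feasible if it lies within one village. Suppose a mechanism has guarantee $\alpha>r$.

For a leaf $Y$, consider the profile $(Y,Z)$. Subsets of $A$ earn at most $r\pi(Z)$, while the optimum is at least $\pi(Z)$. By continuity, $(Y,Z)$ excludes $A$. Applying Lemma 2 up the tree shows that $(Z,Z)$ excludes $A$. The same argument shows that it excludes $A'$. So nobody is funded at almost every nearby profile, although the optimum is positive. This is a contradiction.

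*Budgets.* Take $K=k$, a set $A$ of $k$ borrowers of size 1, and one borrower of size $k$. By the intermediate value theorem there is an interior column $y$ with $k\pi(y)=\sqrt r\,\pi(Z)$. Give this column to the large borrower, and suppose $\alpha>\sqrt r$.

Near $(Y,y)$, the small loans earn less than $\alpha$ times the profit of the large loan. The large loan must be funded, so $(Y,y)$ excludes $A$. By Lemma 2, $(Z,y)$ excludes $A$. At almost every nearby profile the profit is then at most $\sqrt r\,\pi(Z)+o(1)$, against an optimum of $\pi(Z)+o(1)$. This contradicts $\alpha>\sqrt r$. ∎

The envelope $\check\pi$ controls an *average* over leaves. The next lemma uses many borrowers to attain that average at every leaf.

**Lemma 4.** *For every $r>\rho$ there is an $r$-fragile block.*

*Proof.* Put $\pi_0=\pi$. Let $\pi_{d+1}(z)$ be the infimum of $\frac12(\pi_d(z')+\pi_d(z''))$ over pairs in $I^n$ that have midpoint $z$ and differ in at most one coordinate. These functions decrease to a bounded limit that is midpoint convex in each coordinate. The limit is therefore separately convex, so it is at most $\check\pi$.

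Thus $\pi_d(z)<r\pi(z)$ for some $z$ and $d$. This gives a complete binary tree of points, of depth $d$ and rooted at $z$, whose leaves have average margin below $r\pi(z)$. Shrinking the tree slightly toward the center of $I^n$ makes all its points interior and preserves this inequality.

Let $Z$ consist of $2^d$ copies of the root. Suppose a block has two columns equal to a tree point whose children are $z'$ and $z''$. Split it by replacing those columns with $(z',z'')$ in one block and $(z'',z')$ in the other. The two new blocks have the same multiset of columns.

By repeating this step we replace the $2^j$ copies of each point at height $j$ with $2^{j-1}$ copies of each child. In every final block, the columns are exactly the $2^d$ leaves. Its margin is therefore below $r\pi(Z)$. ∎

### 3.3 The Exact Guarantee

**Theorem 1.** *For every aggregator as in Section 2, $\alpha_{\rm all}=\rho$.*

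*Proof.* Lemmas 3 and 4 give $\alpha_{\rm all}\le\rho$. If $\rho=0$, funding nobody suffices. Assume $\rho>0$, so that $\check\pi$ is positive exactly where $\pi$ is.

We first check that $\check\pi$ is nondecreasing and Lipschitz. Let $L$ be a Lipschitz constant of $\pi$. The functions
$$z\mapsto\check\pi(\ell,z_{-i})\qquad\text{and}\qquad z\mapsto\check\pi(u,z_{-i})-L(u-z_i)$$
are separately convex and below $\pi$, so they are below $\check\pi$. By convexity, all slopes of $\check\pi$ in coordinate $i$ lie in $[0,L]$.

For $\eta\in(0,1)$, define
$$E(z)=\exp\Big(\frac\eta n\sum_i(z_i-1)\Big),\qquad g=\check\pi E,\qquad\text{so that}\quad e^{-\eta}\rho\,\pi\le g\le\pi.\tag{1}$$
Let $X$ be a nonconstant two-point random variable on a coordinate line, with mean $z$. Both factors of $g$ are nonnegative, convex and nondecreasing on that line. The inequalities of Jensen and Chebyshev give
$$g(z)\le\mathbb E[\check\pi(X)]\;\mathbb E[E(X)]\le\mathbb E[g(X)].$$
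The first inequality is strict if $\pi(z)>0$, since $E$ is strictly convex on the line.

Hence the pairs $(S,\sum_{q\in S}a_qg(p^q))$ with $S\in\mathcal F$ are plans. They form a menu, because borrowers of zero margin can be dropped without changing the value. By Lemma 1 and (1), the plan scoring mechanism is EPIC and decisive with guarantee $e^{-\eta}\rho$. Let $\eta\to0$. ∎

## 4 Budget-Constrained Setting: A Square-Root Law

In this section $B$ is regular. By compactness there is $\lambda>0$ with
$$\lambda(\partial_iB)^2+\partial_i^2B>0\quad\text{on }\{B\ge c\},\text{ for all }i.\tag{2}$$
Let $\lambda'\ge\lambda$. On each coordinate line, $e^{\lambda'\pi}-1$ is zero up to the threshold, and is increasing and strictly convex beyond it. It is therefore separately convex. In particular,
$$g_0=\frac{e^{\lambda\pi}-1}{e^\lambda-1}\quad\text{satisfies}\quad e^{-\lambda}\pi\le g_0\le\pi,\qquad\text{and so}\quad\rho\ge e^{-\lambda}.\tag{3}$$

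We use a standard *greedy property* of matroids and fractional knapsacks. A solution is optimal for nonnegative weights $w$ exactly when it takes as much as possible from every level set $\{q:w_q>t\}$, $t\ge0$. A strictly increasing transformation of the weights that fixes zero thus preserves the optimal solutions.

### 4.1 Equal Loans

**Proposition 1.** *If $B$ is regular and $\mathcal F$ is a matroid, a plan scoring mechanism has guarantee 1.*

*Proof.* Use the plans $(S,\sum_{q\in S}(e^{\mu a_q\pi(p^q)}-1))$ with $\mu=\lambda/\min_qa_q$, and apply the greedy property. ∎

A budget with equal loans is a matroid. For regular aggregators, the loss under a budget is therefore caused by unequal loan sizes.

### 4.2 Unequal Loans

Small loans can be chosen well among themselves by the greedy property. The difficulty is comparing their total with one large loan. We make this comparison through a convex underestimate of the total, and discount the large loan to balance the two possible errors.

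**Theorem 2.** *For every aggregator as in Section 2, $\alpha_{\rm bud}\le\sqrt\rho$. If the aggregator is regular, then*
$$\alpha_{\rm bud}(m)\ \ge\ \tfrac17\sqrt{\max\{\rho,1/m\}},\qquad\text{and hence}\qquad\tfrac17\sqrt\rho\le\alpha_{\rm bud}\le\sqrt\rho.$$

*Proof.* The upper bound follows from Lemmas 3 and 4, which do not use regularity.

For the lower bound, put $\sigma=\max\{\rho,1/m\}$ and $\pi_q=\pi(p^q)$. Discard loans larger than $K$. Call a loan *small* if $a_q\le K/4$ and *large* otherwise. On the small loans define
$$Q=\Big\{y:\ 0\le y_q\le a_q,\ \sum_qy_q\le K/4\Big\}.$$
A vertex of $Q$ has at most one coordinate strictly between its bounds. Fully funding its support therefore costs at most $K/2$.

Let $P=\max_{y\in Q}\sum_qy_q\pi_q$. Let $L$ be the largest $a_q\pi_q$ of a large loan, or zero if there is none. A feasible set contains at most three large loans, and its small loans, scaled by $1/4$, give a point of $Q$. Hence
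$$\mathrm{OPT}\le3L+4P.\tag{4}$$

Fix $\eta\in(0,1)$, and take $g$ from (1) and $g_0$ from (3). An *estimate* is a pair $(T,V)$ of one of two forms:

- $(\operatorname{supp}y,\ \sum_qy_qg(p^q))$ for a vertex $y$ of $Q$;
- $(\{q\},\ a_q\pi_q)$ for a small loan $q$.

Let $W$ be the largest value of an estimate at $p$. Every estimate is at most $P$. The first form gives $W\ge e^{-\eta}\rho P$ and the second gives $W\ge P/m$. Thus
$$e^{-\eta}\sigma P\le W\le P.\tag{5}$$

Put $\Phi(t)=e^{\mu t}-1$ with $\mu=\lambda/(\sqrt\sigma\min_qa_q)$. We use two kinds of plans:

- a *large plan* $(\{q\},\Phi(\sqrt\sigma\,a_q\pi_q))$ for each large loan;
- a *small plan* for each estimate $(T,V)$ and each vertex $y'$ of $Q$, namely
$$\Big(T\cup\operatorname{supp}y',\ \ (1-\eta)\Phi(V)+\eta\,\Phi\big(\textstyle\sum_qy'_qg_0(p^q)\big)\Big).$$

All these sets are feasible. Each $\Phi$ term is convex in each row, and is strictly convex in its own coordinates where they are live. For terms involving $\pi_q$ directly, this follows from (2) and the choice of $\mu$. For the others, it holds because $\Phi$ is convex and strictly increasing. Maximizing vertices can be chosen to vanish on borrowers of zero margin, so the plans form a menu. Lemma 1 applies.

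Let $R$ be the best value of a small plan. Since $g_0\le\pi$ and $\Phi$ is convex with $\Phi(0)=0$,
$$\Phi((1-\eta)W)\le R\le\Phi(P).$$

**(Case 1: a small plan is chosen.)** Its vertex $y'$ maximizes $\sum_qy_qg_0(p^q)$ over $Q$. By the greedy property it also attains $P$. All funded loans are profitable, so the profit is at least $P$. Also $\Phi(\sqrt\sigma L)\le R$ gives $\sqrt\sigma L\le P$. By (4), $\mathrm{OPT}\le7P/\sqrt\sigma$.

**(Case 2: a large plan is chosen.)** The profit is $L$, and $\sqrt\sigma L\ge(1-\eta)W$. By (5), $L\ge(1-\eta)e^{-\eta}\sqrt\sigma P$. By (4), $L\ge\frac17(1-\eta)e^{-\eta}\sqrt\sigma\,\mathrm{OPT}$.

Letting $\eta\to0$ gives the bound. ∎

## 5 Nonlinear Belief Aggregation

### 5.1 Two Exact Values

**Proposition 2.** *Let $I=[0,1]$ and $0<c<1$. For the geometric mean,*
$$\rho=\frac{n\,c^{n-1}(1-c)}{1-c^n}.$$
*For the median of an odd number $n\ge3$ of reports, $\rho=0$.*

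*Proof.* For the geometric mean, let
$$f(z)=\frac{1-c}{1-c^n}\Big(\prod_iz_i-c^n\Big)^+.$$
This function is separately convex. It is below $\pi$ because $s^{1/n}$ lies above its chord on $[c^n,1]$. Since $B^n-c^n\ge nc^{n-1}(B-c)$, the ratio $f/\pi$ is at least the stated value.

Conversely, $f=\pi$ at $(c^n,1,\dots,1)$ and at $(1,\dots,1)$, and $f$ is affine between them. So $\check\pi\le f$ on this segment. The ratio $f/\pi$ tends to the stated value at its lower end.

For the median, write $n=2j+1$. Fix $j-1$ reports at 1 and $j$ reports at 0. In the remaining two coordinates, $\pi=(\min\{z_1,z_2\}-c)^+$. At $z_1=z_2=c+\delta$ we have $\pi=\delta$. Convexity on $[c,1]$ in each coordinate gives $\check\pi\le\delta^2/(1-c)$ there. Let $\delta\to0$. ∎

With ten recommenders, the geometric mean and $c=1/2$, we get $\alpha_{\rm all}=10/1023$ and $\alpha_{\rm bud}<0.1$. With the median, no positive guarantee holds across all budget instances.

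### 5.2 Many Recommenders

Fix $h\in C^2(I)$ with $h'>0$, and fix $c\in(\ell,u)$. The *quasi-arithmetic pool* with generator $h$ is
$$B(z)=h^{-1}\Big(\frac1n\sum_ih(z_i)\Big).$$
It is regular. Put $\kappa=\max h'/\min h'$. Constants below depend only on $h$, $I$ and $c$.

**Theorem 3.** *If $h$ is convex, then $\rho\ge1/\kappa$ for every $n$. If $h$ is not convex, then:*

1. *$\rho$, $\alpha_{\rm all}$ and $\alpha_{\rm bud}$ are all $e^{-\Theta(n)}$ as $n\to\infty$.*
2. *There is a constant $C$ such that $\alpha_{\rm bud}(m)=\Theta(m^{-1/2})$, uniformly over $n\ge C\ln^2m$.*

*Proof.* Define the *level* of a column as $\Sigma(z)=\sum_i(h(z_i)-h(c))$. Then
$$\frac{\Sigma^+}{n\max h'}\le\pi\le\frac{\Sigma^+}{n\min h'}.\tag{6}$$
If $h$ is convex, the left side is separately convex, which gives $\rho\ge1/\kappa$.

Now suppose $h$ is not convex. We have $\partial_iB\ge1/(\kappa n)$ and $|\partial_i^2B|=O(1/n)$. So (2) holds with $\lambda=O(n)$, and (3) gives $\rho\ge e^{-O(n)}$. Theorems 1 and 2 supply the other lower bounds. For the upper bounds we construct fragile blocks with $k$ columns, for large $k$.

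*The starting block.* Choose interior points $\xi\pm d$, with $d>0$, at which midpoint convexity fails. Write
$$h(\xi\pm d)=h(\xi)-\gamma\pm D,\qquad D>\gamma>0.$$
Put $\delta=\gamma/(4D)$. Comparing derivatives at zero gives $\theta_0>0$ such that
$$e^{-\theta\gamma}(\cosh\theta D+\delta\sinh\theta D)\le e^{-\theta\gamma/2}\qquad(0<\theta\le\theta_0).\tag{7}$$

Let $H_0=(\ln k)/\theta_0$. The starting block has $T$ *fresh* rows, all of whose entries equal $\xi$. All other entries share one value, chosen so that every column has level $H_0$. Since $c$ is interior, an interior choice exists whenever $n$ exceeds a suitable constant times $T+H_0$. We will take $T$ large enough that no branch runs out of fresh rows.

*One stage.* Suppose at most $j$ columns have positive level, and all levels are at most $H$. Declare these columns *active*, and choose $\theta\in(0,\theta_0]$. Give each active column the weight $w_q=e^{\theta\Sigma_q}$, where $\Sigma_q$ is its current level. Let $\Psi$ be the total active weight. Initially
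$$\ln\Psi\le\Lambda:=\ln j+\theta H.$$
While $\Psi>1$, do the following.

- If an active column has $w_q>\delta\Psi$, *freeze* it, so that it is no longer active. This multiplies $\Psi$ by at most $e^{-\delta}$.
- Otherwise choose signs $\epsilon_q$ greedily, so that $|\sum_q\epsilon_qw_q|\le\max_qw_q\le\delta\Psi$. Split the block along a fresh row, whose active entries become $\xi+\epsilon_qd$ in one child and $\xi-\epsilon_qd$ in the other. By (7), $\Psi$ is multiplied by at most $e^{-\theta\gamma/2}$ in *both* children. Continue in each.

When a branch stops, only frozen columns can have positive level. There are at most $\Lambda/\delta+1$ of them. Each has level at most $\Lambda/\theta$, because $\Psi$ never increases. The branch uses at most $2\Lambda/(\theta\gamma)+1$ fresh rows.

*Part 1.* Run one stage with $j=k$, $H=H_0$ and $\theta=\theta_0$, so that $\Lambda=2\ln k$. It uses $O(\ln k)$ rows. It leaves $O(\ln k)$ positive columns, each of level at most $2H_0$. By (6), there is a constant $C_0$ such that an $O(\ln k/k)$-fragile block exists whenever $n\ge C_0\ln k$. Take $k=\lfloor e^{n/C_0}\rfloor$ and apply Lemma 3 and Theorem 1.

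*Part 2.* We add further stages. Fix a constant $j_*\ge e^3$ such that
$$(\ln j+\ln^2j)/\delta+1\le\sqrt j\qquad\text{for all }j\ge j_*.$$
After the first stage we have bounds $j=O(\ln k)$ and $H=2H_0$. While $j\ge j_*$, run a stage with $\theta=(\ln^2j)/H$, which is at most $\theta_0$ for large $k$. This replaces the bounds $(j,H)$ by
$$\big(\sqrt j,\ \ H(1+1/\ln j)\big).$$

Since $\ln j$ halves each time, the terms $1/\ln j$ sum to at most $2/3$. So $H$ never exceeds $4H_0$. There are $O(\ln k)$ stages, each using $O(\ln k)$ rows, so $T=O(\ln^2k)$ suffices.

At the end, at most $j_*$ columns have positive level. By (6), the starting block is $(4\kappa j_*/k)$-fragile. Apply Lemma 3 with $k=m-1$. ∎

The log-odds generator $h(z)=\ln\frac z{1-z}$ is not convex on $[\varepsilon,1-\varepsilon]$, for any $0<\varepsilon<1/2$. More generally, suppose a generator treats repayment and default symmetrically, so that $h(1-z)=-h(z)$. It is then convex only if it is affine. Among these symmetric pools, only the arithmetic mean avoids the exponential loss.

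## 6 Independent Defaults: The Joint-Liability Mechanism

Group lending makes borrowers answer for one another. We apply a similar idea to recommenders, using claims that pay only if every borrower in a group repays. Payments may now be arbitrary functions of the reports and the funded outcomes. Each recommender regards the outcomes as independent.

Assume $\ell>0$. Assume also that $B$ is $C^1$ on $I^n$, has positive partial derivatives, and is convex in $\ln z_i$ for each $i$. By compactness we can fix $\lambda$ and $\bar b$ such that, for all reports,
$$b_{iq}:=\lambda a_q\,\hat p_{iq}\,\partial_iB(\hat p^q)\in[1,\bar b].$$

**Definition 4 (Joint-liability mechanism).**

- Allocation: fund a set $S\in\mathcal F$ maximizing $\Pi(S,\hat p)$.
- Payment: put $J_T=\prod_{q\in T}(o_q/\hat p_{iq})$ and $T(\tau)=\{q\in S:b_{iq}<\tau\}$. Recommender $i$ receives
$$e^{\lambda\Pi(S,\hat p)}\Big(\bar b\,J_S-\int_1^{\bar b}J_{T(\tau)}\,d\tau\Big).$$

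The integral is a finite sum over nested groups.

**Theorem 4.** *Under the assumptions of this section, the joint-liability mechanism is EPIC and decisive, and has guarantee 1 on every instance.*

*Proof.* Let $\hat p=(\hat p_i,p_{-i})$ select $S$. Put $y_q=p_{iq}/\hat p_{iq}$ and $Y_T=\prod_{q\in T}y_q$. By independence, $\mathbb E[J_T]=Y_T$.

Each $q\in S$ belongs to $T(\tau)$ on an interval of length $\bar b-b_{iq}$. The weighted arithmetic–geometric mean inequality therefore gives
$$\frac1{\bar b}\Big(\prod_{q\in S}y_q^{b_{iq}}+\int_1^{\bar b}Y_{T(\tau)}\,d\tau\Big)\ge Y_S.$$
Convexity in $\ln z_i$ gives
$$\lambda a_q\big(B(p^q)-B(\hat p^q)\big)\ge b_{iq}\ln y_q.$$
Combining the two,
$$U_i(p_i,\hat p_i,p_{-i})\le e^{\lambda\Pi(S,\hat p)}\prod_{q\in S}y_q^{b_{iq}}\le e^{\lambda\Pi(S,p)}\le e^{\lambda\,\mathrm{OPT}(p)}.$$
Truthful reporting gives equality throughout, which proves EPIC. Since $B$ is strictly increasing, the optimal set is unique at almost every profile. At such a profile, any change of allocation makes the last inequality strict. ∎

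**Corollary 1.** *Consider log-odds pooling on $[\varepsilon,1-\varepsilon]$, with $\varepsilon$ and an interior threshold fixed. For decisive EPIC per-loan mechanisms, $\alpha_{\rm bud}=e^{-\Theta(n)}$. If recommenders regard defaults as independent and $n\ge1/\varepsilon$, the joint-liability mechanism has guarantee 1.*

*Proof.* The first claim is Theorem 3. For the second, we have $z_i\partial_iB=\frac{B(1-B)}{n(1-z_i)}$, and so
$$\frac{\partial}{\partial z_i}\ln(z_i\partial_iB)=\frac1{1-z_i}\Big(1+\frac{1-2B}{nz_i}\Big)\ge0.$$
Hence $B$ is convex in $\ln z_i$, and Theorem 4 applies. ∎

The independence assumption cannot simply be dropped. Suppose a mechanism collects only marginal beliefs, and must be EPIC and decisive for every joint law with those marginals. Then Lemma 2 holds for arbitrary payments.

To see this, give $p_i'$ and $p_i''$ their product laws, and give $p_i$ the average of those two laws. The three laws agree outside $A$, and utility is linear in the law, so the proof is unchanged. All the upper bounds of Theorems 1–3 then apply.

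## 7 Conclusion

For decisive truthful mechanisms with per-loan scores, the convexity ratio determines the worst-case cost of nonlinear aggregation. It gives the exact guarantee under general constraints. For regular aggregators, its square root gives the guarantee under budgets to within a factor of seven. With log-odds pooling, these guarantees decay exponentially as recommenders are added.

Three questions remain open. The first is the exact guarantee under budgets. The second is the analogue of $\rho$ for joint contracts under independence, since Theorem 4 gives only a sufficient condition. The third concerns the strength of incentives. Our mechanisms use exponentials, so the penalty for lying can be very small compared with the range of payments, and we have not determined the best tradeoff between the two.
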